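\documentclass[10pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{theorem}

\theorembodyfont{\upshape}
\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bOm}{\mathbf{\Omega}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\begin{center}
{\LARGE\bf Coarse graining oscillator systems one mode at a time}

\vspace{.7cm}

{\large Claude. Autonomous unpublished manuscript}
\end{center}

\vspace{.7cm}

\begin{quote}
{\bf ABSTRACT:} We give an elementary proof of Reynolds' reduction theorem for
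finite systems of undamped linear oscillators in which every position and
velocity is driven and measured with unit gain. The theorem ranks the normal
modes by $\omega+\omega^{-1}$. It shows that, on a long time interval $[-T,T]$,
keeping the leading modes is optimal up to a constant factor among linear time
invariant models of the same order. The proof uses a rank count, the
Cauchy--Schwarz inequality and the eigenvalues of a $2\times2$ matrix. It lowers
the factor from $e$ to $2$, and a short further argument gives $4/\pi$ as
$T\to\infty$. The general lower bound on which the original proof rests is false
as stated. We give a counterexample and a corrected bound, and we recover the
stated inequality on $[-T,T]$, for positive discount rates, when the input and
output matrices are orthogonal or $T$ is large.
\end{quote}

\section{Introduction}

To coarse grain a system one must decide which degrees of freedom to keep. The
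projection methods of Mori and Zwanzig \cite{mori,zwanzig} and the
renormalization group \cite{gold} take this decision as an input. The customary
choice is to keep the long wavelengths, and Brun and Hartle \cite{brun} found
support for it in a study of the homogeneous harmonic chain.

Control theory suggests a way to make the choice: keep the states that matter
most for the response to driving. For stable linear systems their importance is
measured by the Hankel singular values (HSV). Discarding the states with small
HSV is Moore's balanced truncation \cite{moore}, whose error was bounded by Enns
and Glover \cite{enns,glover}. Conservative systems require a finite time
horizon. Gawronski and Juang \cite{gj} cut off the gramians at a time $T$; see
\cite{kuerschner,redmann} for later developments. Sznaier, Barahona and their
collaborators \cite{sznaier,barahona} damp the system artificially instead.

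Reynolds \cite{reynolds} applied the second method to oscillator systems whose
positions and velocities are all driven and measured alike. His main result,
equations (28)--(39) of \cite{reynolds}, is that the importance of a mode of
frequency $\omega$ is $\mu=\omega+\omega^{-1}$. If $\mu_1\ge\mu_2\ge\cdots$, then
over a long horizon the least error attainable with $2q$ states lies between
$T\mu_{q+1}/2$ and $eT\mu_{q+1}/2$. The relative error is $\mu_{q+1}/\mu_1$ up to
a factor $e$. This justifies keeping the long wavelengths of a soft homogeneous
chain, and it shows that the same choice is wrong for a stiff one.

The only derivation of this result that we know is the original one. It uses a
new theorem to carry lower bounds from the damped system to the undamped one, and
the bounded real lemma to carry upper bounds. It also needs the error bound for
balanced truncation, an improvement of that bound by linear matrix inequalities
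(which is not written out), and a perturbation expansion of determinants.

Our proof needs none of these five ingredients. Passing to normal modes is an
orthogonal change of both the inputs and the outputs. The error of a truncation
is therefore the \emph{largest} norm of a discarded oscillator, and
Cauchy--Schwarz bounds that norm by $T\mu$. For the lower bound, the finite
horizon HSV of one oscillator can be written down exactly.

Several ideas below are borrowed. The rank count is classical \cite{glover}.
Gregory \cite{gregory} and Jonckheere \cite{jonckheere} showed that the modal
coordinates of a lightly damped structure are nearly balanced. The rescaling of
the modes and the damped gramians appear in Appendix B of \cite{reynolds}. We
prove all that we use of these.

One statement of \cite{reynolds} cannot be proved in its stated generality. The
theorem called the Lower Bound there is asserted for arbitrary minimal systems,
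and it fails for a single oscillator with one input and one output. It does hold,
with the stated constant, for the orthogonal input and output matrices to which
Reynolds applies it. We give a short proof of this and of a version for all
minimal systems. The oscillator theorem does not depend on either.

Section \ref{sec:background} fixes notation, gives the rank count and states the
corrected Lower Bound. Section \ref{sec:osc} proves the oscillator theorem and
applies it to the harmonic chain. Appendix \ref{app:lower} contains the proof of
the Lower Bound and the counterexample, Appendix \ref{app:one} the calculation
for one oscillator, and Appendix \ref{app:limit} the long-time limit. The whole
proof of the main theorem consists of Lemma \ref{lem:rank}, Appendix
\ref{app:one} and the argument following Theorem \ref{thm:main}.

\section{Control theory background}
\label{sec:background}

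Matrices are real, $\dagger$ is the transpose or adjoint, and $\bX\succeq\bY$
means that $\bX-\bY$ is positive semidefinite. Unmarked norms are Hilbert space
norms or the operator norms they induce.

\subsection{Responses, Gramians and the Hankel Operator}

$\bullet$ {\bf The response}

The system $\dot x=\bA x+\bB u$, $y=\bC x$, with $x\in\mathbb{R}^n$ and
$x(-T)=0$, has the response
\begin{equation}
\label{eq:G}
(Gu)(t)=\int_{-T}^{t}\bC e^{\bA(t-s)}\bB u(s)\dd s .
\end{equation}
We write $\|G\|_T$ for its norm on $\mathcal{L}_2[-T,T]$. An \emph{approximant of
order $r$} is the response $\tilde G$ of any such system with at most $r$ states
and the same inputs and outputs. It may be unstable and may depend on $T$.

The interval $[-T,T]$ is the domain fixed for $G$ in Section 2.2 of
\cite{reynolds}, although later norms there carry the label $\mathcal{L}_2[0,T]$.
By time invariance the norm on $[0,T]$ is $\|\cdot\|_{T/2}$, so our results
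translate directly to that reading. We return to this at the end of Section
\ref{subsec:general}.

\medskip
$\bullet$ {\bf The gramians}

For a weight $w(t)\ge0$ put
\begin{equation}
\label{eq:gram}
\bW_c=\int_0^\infty w(t)\,e^{\bA t}\bB\bB^\dagger e^{\bA^\dagger t}\dd t,\qquad
\bW_o=\int_0^\infty w(t)\,e^{\bA^\dagger t}\bC^\dagger\bC e^{\bA t}\dd t .
\end{equation}
The HSV are the square roots of the eigenvalues of $\bW_c\bW_o$, in decreasing
order. A substitution $x=\bR\bar x$ changes the gramians to
$\bR^{-1}\bW_c(\bR^\dagger)^{-1}$ and $\bR^\dagger\bW_o\bR$, so it preserves the
HSV. Two weights occur.
\begin{itemize}
\item[--] The \emph{window} $w=1_{[0,T]}$ gives gramians $\bW_c(T),\bW_o(T)$ and
HSV $s_k(T)$.
\item[--] The \emph{discount} $w=e^{-2at}$, with $\bA-a\bI$ stable, gives
gramians $\bP,\bQ$ and HSV $\sigma_k(a)$.
\end{itemize}

$\bullet$ {\bf The rank count}

\begin{lemma}
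\label{lem:rank}
If $\tilde G$ has order $r<n$, then $\|G-\tilde G\|_T\ge s_{r+1}(T)$.
\end{lemma}
\emph{Proof}: Restrict the inputs of $G$ to $[-T,0]$ and its outputs to $[0,T]$.
The result is the Hankel operator $\Gamma=\Psi_o\Psi_c$, where
$\Psi_cu=\int_{-T}^0e^{-\bA s}\bB u(s)\dd s$ and $\Psi_ox=\bC e^{\bA t}x$. Since
$\Psi_c\Psi_c^\dagger=\bW_c(T)$ and $\Psi_o^\dagger\Psi_o=\bW_o(T)$, the leading
singular values of $\Gamma$ are the $s_k(T)$. The Hankel operator $\tilde\Gamma$
of $\tilde G$ has rank at most $r$. It therefore annihilates a unit vector $u$ in
the span of the first $r+1$ right singular vectors of $\Gamma$, and
\[
\|G-\tilde G\|_T\ge\|(\Gamma-\tilde\Gamma)u\|=\|\Gamma u\|\ge s_{r+1}(T).
\tag*{$\square$}
\]

\subsection{Exponential Discounting}

Let $\bF=e^{(\bA-a\bI)T}$, so that
$\|\bF\|^2=e^{-2aT}\|e^{\bA^\dagger T}e^{\bA T}\|$. The Lower Bound of
\cite{reynolds} asserts that, for every minimal (that is, controllable and
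observable) system, every approximant of order $r$ satisfies
\begin{equation}
\label{eq:lower}
\|G-\tilde G\|_T\ge(1-\rho)\,\sigma_{r+1}(a)
\end{equation}
with $\rho=\|\bF\|^2$. Appendix \ref{app:lower} disproves this and proves the
following replacement.

\begin{theorem}[Corrected Lower Bound]
\label{thm:lower}
Let $(\bA,\bB,\bC)$ be minimal with $n$ states, and let $a\ge0$ be such that
$\bA-a\bI$ is stable. Then \eqref{eq:lower} holds for every approximant of order
$r<n$ in each of the following cases.
\begin{enumerate}
\item[(a)] $T>0$ is arbitrary and
$\rho=\max\{\|\bP^{-1/2}\bF\bP^{1/2}\|^2,\ \|\bQ^{1/2}\bF\bQ^{-1/2}\|^2\}$.
This number is always less than $1$.
\item[(b)] $T>0$ is arbitrary, $\bB$ and $\bC$ are orthogonal matrices, and
$\rho=\|\bF\|^2$.
\item[(c)] $a>0$, $T$ exceeds a threshold that depends on $a$ and the system,
and $\rho=0$.
\end{enumerate}
\end{theorem}
Cases (b) and (c) give the original inequality. Case (a) says that in general
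$\bF$ should be measured in the norms defined by the gramians.

\section{Truncation of Oscillator Systems}
\label{sec:osc}

Let $\bOm$ be a symmetric positive definite $N\times N$ matrix. The state
consists of $N$ displacements and $N$ velocities, and
\begin{equation}
\label{eq:osc}
\bA=\begin{bmatrix}0&\bI\\-\bOm^2&0\end{bmatrix},\qquad\bB=\bC=\bI .
\end{equation}
Arbitrary orthogonal $\bB$ and $\bC$ are covered as well. They replace $G$ by
$\bC G\bB$, which changes neither the norms nor the gramians.

\subsection{Arbitrary Frequencies}
\label{subsec:general}

For the eigenvalues $\omega_1,\dots,\omega_N$ of $\bOm$ put
\[
\mu_j=\omega_j+\omega_j^{-1},\qquad c_j=|\omega_j^{-2}-1|,
\]
and number the modes so that $\mu_1\ge\dots\ge\mu_N$. An orthogonal matrix that
diagonalizes $\bOm$ can be applied to both halves of the state, the input and the
output. After this isometric change of variables,
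\begin{equation}
\label{eq:sum}
G=g_1\oplus\dots\oplus g_N ,
\end{equation}
where $g_j$ is the response of \eqref{eq:osc} with $N=1$ and $\bOm=\omega_j$. The
gramians split into $2\times2$ blocks in the same way. Let $G_{2q}$ be the
truncation that keeps $g_1,\dots,g_q$ and replaces the other summands by zero. It
is again conservative, and it has $2q$ states.

The facts we need about one summand are computed in Appendix \ref{app:one}.

\begin{lemma}[One Oscillator]
\label{lem:one}
Let $N=1$, $\bOm=\omega$, $\mu=\omega^{-1}+\omega$ and
$\delta=\omega^{-1}-\omega$. The response $g$ satisfies $\|g\|_T\le T\mu$. For
either weight $w$, define real numbers $h,\xi,\eta,\epsilon$ by
\[
h=\frac\mu2\int_0^\infty w(t)\dd t,\qquad
\xi+i\eta=\frac\delta2\int_0^\infty w(t)e^{2i\omega t}\dd t,\qquad
\epsilon=|\xi+i\eta| .
\]
In the rescaled coordinates $(\omega^{1/2}x_1,\omega^{-1/2}x_2)$ the gramians are
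\begin{equation}
\label{eq:blocks}
\bW_c=\begin{bmatrix}h-\xi&\eta\\ \eta&h+\xi\end{bmatrix},\qquad
\bW_o=\begin{bmatrix}h+\xi&\eta\\ \eta&h-\xi\end{bmatrix}.
\end{equation}
The two HSV are $\sqrt{h^2-\xi^2}\pm|\eta|$, and both lie in
$[h-\epsilon,h+\epsilon]$.
\end{lemma}

\begin{theorem}[Oscillator Reduction]
\label{thm:main}
Consider the system \eqref{eq:osc}, and let $0\le q<N$.
\begin{enumerate}
\item[(i)] In rescaled normal coordinates, as $a\to0$, both discounted gramians
equal $\frac1{4a}\mathrm{diag}(\mu_1,\mu_1,\dots,\mu_N,\mu_N)$ up to
$\mathcal{O}(a)$ on the diagonal and $\mathcal{O}(1)$ off it. For every $a>0$ the
two discounted HSV of mode $j$ are within $c_j/4$ of $\mu_j/(4a)$.
\item[(ii)] For every $T>0$,
\[
\|G-G_{2q}\|_T\le T\mu_{q+1}.
\]
\item[(iii)] For every $T>0$ and every approximant $\tilde G$ of order $2q$,
\[
\|G-\tilde G\|_T\ge\tfrac12T\mu_{q+1}-\tfrac12\max_jc_j .
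\]
The last term can be omitted if
\begin{equation}
\label{eq:gap}
2T\mu_{q+1}\ge c_{q+1}\quad\text{and}\quad
T(\mu_j-\mu_{q+1})\ge c_j\ \text{ for all }j\le q .
\end{equation}
This holds for all large $T$ if $q=0$ or $\mu_q>\mu_{q+1}$.
\item[(iv)] As $T\to\infty$, every limit point of $\|G-G_{2q}\|_T/\|G\|_T$ lies
between $\mu_{q+1}/(2\mu_1)$ and $2\mu_{q+1}/\mu_1$. The lower estimate also
holds for arbitrary approximants of order $2q$.
\end{enumerate}
\end{theorem}
\emph{Proof}: (i) For the discount, mode $j$ has
\[
h=\frac{\mu_j}{4a},\qquad \xi+i\eta=\frac{\omega_j^{-1}-\omega_j}{4(a-i\omega_j)} .
\]
Thus $\xi=\mathcal{O}(a)$ and $\epsilon\le c_j/4$, and Lemma \ref{lem:one} gives
both claims.

(ii) By \eqref{eq:sum}, $\|G-G_{2q}\|_T=\max_{j>q}\|g_j\|_T\le T\mu_{q+1}$.

(iii) For the window, mode $j$ has
\begin{equation}
\label{eq:window}
h=\frac{T\mu_j}{2},\qquad
\xi+i\eta=\frac{\omega_j^{-2}-1}{2}\,e^{i\omega_jT}\sin\omega_jT ,
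\end{equation}
so both its HSV are at least $(T\mu_j-c_j)/2$. The first $q+1$ modes supply more
than $2q$ HSV, and Lemma \ref{lem:rank} gives the inequality.

Now assume \eqref{eq:gap}. The $2q$ HSV of the first $q$ modes are then at least
$T\mu_{q+1}/2$, and we need one more. For mode $q+1$, \eqref{eq:window} gives
$\xi^2+\eta^2=\frac12c_{q+1}|\eta|\le2h|\eta|$, that is,
$h^2-\xi^2\ge(h-|\eta|)^2$. Its larger HSV is therefore at least
$h=T\mu_{q+1}/2$.

(iv) With $q=0$, parts (ii) and (iii) give $T\mu_1/2\le\|G\|_T\le T\mu_1$ for
large $T$. Divide (ii) and (iii) by these bounds. \hfill$\square$

\medskip
$\bullet$ {\bf Comparison with the original statement}

Equation numbers in this paragraph are those of \cite{reynolds}. Part (i) gives
(28) and (30). Part (ii) is (35) with $1$ in place of $e/2$ and with no
restriction on $T$. Part (iii) gives (34), and part (iv) gives (38) and (39) with
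$2$ in place of $e$. The frequency bounds in (31)--(33) follow because
$(1-e^{-2aT})/(4a)\le T/2$ and $T\le e^{aT}/(2a)$, and (36) and (37) are weaker
than (38) and (39).

Reynolds assumes throughout that the horizon is long. The restriction on $a$ in
his Appendix C also requires the $\mu_j$ to be distinct, so \eqref{eq:gap} holds
in his setting. Moreover, $G_{2q}$ is his reduced model. Indeed, the gramians can
be balanced block by block. If $\mu_q>\mu_{q+1}$ and $a$ is small, then by (i)
the $2q$ largest HSV belong to the first $q$ blocks. Balanced truncation keeps
exactly those blocks, and removing the discount leaves $G_{2q}$.\footnote{The two
HSV of a mode are said to coincide in \cite{reynolds}. By Lemma \ref{lem:one}
they differ by $2|\eta|$, which stays bounded as $a\to0$ and does not affect this
conclusion.}

\medskip
$\bullet$ {\bf The exact limit}

The limit in (iv) exists, and Appendix \ref{app:limit} evaluates it.

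\begin{theorem}[Long-Time Error]
\label{thm:limit}
For the system \eqref{eq:osc}, let $G_S$ be the truncation that keeps a proper
subset $S$ of the modes. Then
\[
\lim_{T\to\infty}\frac{\|G-G_S\|_T}{T}=\frac2\pi\max_{j\notin S}\mu_j .
\]
In particular $\|G-G_{2q}\|_T/\|G\|_T\to\mu_{q+1}/\mu_1$.
\end{theorem}

Together with (iii), this shows that the error of $G_{2q}$ is asymptotically at
most $4/\pi$ times that of any approximant of order $2q$. It also settles the
reading of the norm. On $[0,T]$ the error of $G_{2q}$ is asymptotic to
$T\mu_{q+1}/\pi$, which is less than $T\mu_{q+1}/2$. The lower bound (34) of
\cite{reynolds} must therefore be read on $[-T,T]$. The upper bounds and the
relative errors are valid on either interval.

\subsection{The Homogeneous Chain}

Take $N$ masses $m$ joined to each other and to two walls by springs of constant
$k$. With $\theta=\pi/(2N+2)$, the $p$th standing wave has displacement
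$\sin(2p\theta\ell)$ at site $\ell$ and frequency
$\nu_p=2\sqrt{k/m}\,\sin p\theta$. Local coarse graining, in the sense of
\cite{reynolds}, keeps the waves with small $p$. The function
$\omega+\omega^{-1}$ decreases on $(0,1]$ and increases on $[1,\infty)$, which
leads to two extreme cases.

\medskip
$\bullet$ {\bf The soft chain}

If $2\sqrt{k/m}\le1$, then $\omega_j=\nu_j$ and $G_{2q}$ is the local coarse
graining. Its limiting relative error is
\[
\frac{\mu_{q+1}}{\mu_1}\le\frac{2\nu_1}{\nu_{q+1}}
=\frac{2\sin\theta}{\sin(q+1)\theta}\le\frac{\pi}{q+1}
\]
for every $N>q$. By Theorem \ref{thm:limit}, any other choice of $q$ modes has a
strictly larger limiting error. No approximant of order $2q$, local or not,
improves on it by more than the factor $4/\pi$ in the limit.

\medskip
$\bullet$ {\bf The stiff chain}

If $\nu_1\ge1$, then $\omega_j=\nu_{N+1-j}$ and $G_{2q}$ keeps the shortest
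waves. Local coarse graining discards the most important mode, so its relative
error tends to $1$. Even for $G_{2q}$ the limit is
$\mu_{q+1}/\mu_1\ge\nu_{N-q}/\nu_N\ge\cos(q+1)\theta$. Hence a small relative
error requires most of the modes.

\section{Conclusions and Open Questions}

When all states are driven and measured alike, reducing an oscillator system is a
problem about one oscillator. The spectrum of $\bOm$ determines which modes to
keep and how large the error is. Its eigenvectors determine whether the result is
spatially local. No homogeneity is assumed in Theorems \ref{thm:main} and
\ref{thm:limit}, so they apply equally to layered and random chains.

We leave two questions open. The least error at order $2q$, divided by
$T\mu_{q+1}$, is asymptotically between $1/2$ and $2/\pi$, and we have not
determined it more precisely. Also, the splitting \eqref{eq:sum} is generally
lost when only some masses are driven or observed. It would be useful to have
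equally simple bounds in that case, valid for all $T$.

\appendix

\section{Discounted singular values and finite horizons}
\label{app:lower}

\emph{Proof of Theorem \ref{thm:lower}}: For positive definite $\bX$ and $\bY$,
the eigenvalues of $\bX\bY$ are those of $\bY^{1/2}\bX\bY^{1/2}$ and also those
of $\bX^{1/2}\bY\bX^{1/2}$. By the min-max principle they are monotone in each
factor. We may assume $\rho<1$. By Lemma \ref{lem:rank} it then suffices to show
\[
\bW_c(T)\succeq(1-\rho)\bP,\qquad\bW_o(T)\succeq(1-\rho)\bQ .
\]
The second inequality is the first for the system
$(\bA^\dagger,\bC^\dagger,\bB^\dagger)$, so we prove the first. Put
$\bK(t)=e^{\bA t}\bB\bB^\dagger e^{\bA^\dagger t}$. Since $a\ge0$,
\begin{equation}
\label{eq:tail}
\bW_c(T)\succeq\int_0^Te^{-2at}\bK(t)\dd t=\bP-\bF\bP\bF^\dagger .
\end{equation}
The equality, which goes back to \cite{gj}, follows by shifting $t$ in the
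integral over $[T,\infty)$.

In case (a), the definition of $\rho$ gives $\bF\bP\bF^\dagger\preceq\rho\bP$.
The integral in \eqref{eq:tail} is positive definite by controllability, so
$\|\bP^{-1/2}\bF\bP^{1/2}\|<1$. The dual statement gives $\rho<1$.

In case (b), $\bB\bB^\dagger=\bI$ and $\bF$ commutes with $e^{\bA t}$, so
\[
\bF\bP\bF^\dagger
=\int_0^\infty e^{-2at}e^{\bA t}\,\bF\bF^\dagger\,e^{\bA^\dagger t}\dd t
\preceq\|\bF\|^2\,\bP .
\]

In case (c), write
\[
\bW_c(T)-\bP=\int_0^T(1-e^{-2at})\bK(t)\dd t-\int_T^\infty e^{-2at}\bK(t)\dd t .
\]
The first integral is positive definite and increases with $T$, and the second
tends to zero. Thus $\bW_c(T)\succeq\bP$ for large $T$. \hfill$\square$

\medskip
$\bullet$ {\bf A counterexample to the unrestricted bound}

Take the minimal system
\[
\bA=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad
\bB=\begin{bmatrix}1\\0\end{bmatrix},\qquad
\bC=\begin{bmatrix}1&0\end{bmatrix},
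\]
whose impulse response is $\cos t$. Let $\tilde G$ be the integrator, which has
one state and impulse response $1$. The norm of a convolution is at most the
$\mathcal{L}_1$ norm of its kernel, so
\[
\|G-\tilde G\|_T\le\int_0^{2T}(1-\cos t)\dd t\le\tfrac43T^3 .
\]
Fix any $a>0$. Minimality gives $\sigma_2(a)>0$, and $e^{\bA T}$ is a rotation.
With $\rho=\|\bF\|^2$, the right side of \eqref{eq:lower} is
$(1-e^{-2aT})\sigma_2(a)$, which vanishes only linearly as $T\to0$. So the
inequality fails for small $T$. It fails on $[0,T]$ too, since the norm there is
no larger.

For example, at $a=1$ one finds
\[
\bP=\frac18\begin{bmatrix}3&-1\\-1&1\end{bmatrix},\qquad
\bQ=\frac18\begin{bmatrix}3&1\\1&1\end{bmatrix},\qquad
\sigma_2(1)=\frac{\sqrt3-1}{8}.
\]
At $T=1/4$ the error is below $0.021$, while the asserted lower bound exceeds
$0.035$. Since $\bA$ is normal, this also refutes the variant stated in
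\cite{reynolds} for matrices without Jordan blocks.

\section{Calculation for one oscillator}
\label{app:one}

\emph{Proof of Lemma \ref{lem:one}}: We have
\[
e^{\bA t}=\begin{bmatrix}\cos\omega t&\omega^{-1}\sin\omega t\\
-\omega\sin\omega t&\cos\omega t\end{bmatrix}.
\]
Since $\mu^2=\delta^2+4$, the squares of its entries sum to
$\frac12(\mu^2-\delta^2\cos2\omega t)$. Cauchy--Schwarz applied to \eqref{eq:G}
gives
\[
\|g\|_T^2\le\int_0^{2T}(2T-t)\,\frac{\mu^2-\delta^2\cos2\omega t}{2}\dd t
=\mu^2T^2-\frac{\delta^2\sin^22\omega T}{4\omega^2}\le\mu^2T^2 .
\]

Let $\bR=\mathrm{diag}(\omega^{-1/2},\omega^{1/2})$. Multiplying out,
\begin{equation}
\label{eq:integrands}
\begin{aligned}
\bR^{-1}e^{\bA t}e^{\bA^\dagger t}\bR^{-1}
&=\frac\mu2\bI+\frac\delta2
\begin{bmatrix}-\cos2\omega t&\sin2\omega t\\ \sin2\omega t&\cos2\omega t\end{bmatrix},\\
\bR\,e^{\bA^\dagger t}e^{\bA t}\,\bR
&=\frac\mu2\bI+\frac\delta2
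\begin{bmatrix}\cos2\omega t&\sin2\omega t\\ \sin2\omega t&-\cos2\omega t\end{bmatrix}.
\end{aligned}
\end{equation}
Integration against $w$ gives \eqref{eq:blocks}. Note that $\epsilon<h$, because
$|\delta|<\mu$. The product
\[
\bW_c\bW_o=\begin{bmatrix}h^2-\xi^2+\eta^2&2\eta(h-\xi)\\
2\eta(h+\xi)&h^2-\xi^2+\eta^2\end{bmatrix}
\]
has eigenvalues $\big(\sqrt{h^2-\xi^2}\pm|\eta|\big)^2$, which gives the HSV. The
larger is at most $h+\epsilon$. Their product is $h^2-\epsilon^2$, so the smaller
is at least $h-\epsilon$. \hfill$\square$

\section{The long-time limit}
\label{app:limit}

\emph{Proof of Theorem \ref{thm:limit}}: By \eqref{eq:sum} it suffices to show
that $\|g\|_T/T\to2\mu/\pi$ for one oscillator. Let
$(Vu)(\tau)=\int_{-1}^\tau u(s)\dd s$ on $\mathcal{L}_2([-1,1];\mathbb{R}^2)$.
Integration on an interval of length $L$ is a compact operator of norm $2L/\pi$
\cite{halmos}, so $\|V\|=4/\pi$. (This value cancels in the relative error.)

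The substitution $t=T\tau$ shows that $g/T$ is unitarily equivalent to $M_oVM_c$,
where $M_o$ and $M_c$ multiply by $e^{\bA T\tau}\bR$ and
$\bR^{-1}e^{-\bA T\tau}$. Both are bounded uniformly in $T$. By
\eqref{eq:integrands} and the Riemann--Lebesgue lemma, the operators
\[
E_o=M_o^\dagger M_o-\tfrac\mu2\bI,\qquad E_c=M_cM_c^\dagger-\tfrac\mu2\bI
\]
tend weakly to zero as $T\to\infty$. Approximating $V$ in norm by operators of
finite rank shows that $V^\dagger E_oV$ and $VE_cV^\dagger$ tend to zero in norm.
Using $\|X\|^2=\|X^\dagger X\|=\|XX^\dagger\|$, we obtain
\[
\|M_oVM_c\|^2=\frac\mu2\|VM_c\|^2+o(1)=\frac{\mu^2}4\|V\|^2+o(1).
\tag*{$\square$}
\]

\end{document}
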